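# A Short Proof of Transmission Dominance for Privacy Audit in One Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Xiang, Wang, Xiao, Tian and Wang says that a one-run audit of an $f$-DP algorithm makes stochastically at least as many errors as the optimal audit of $n$ independent $f$-DP channels. We prove it by one chain of four relations for a single polynomial. The proof covers every $f$, every $n$ and every number of released guesses, under the hypothesis that the original proof uses. That hypothesis differs from the assumption printed in the original paper, and we show that the theorem is false under the literal printed assumption. The failure occurs for every symmetric $f$ other than pure DP. We also prove the theorem for bitwise mechanisms with no assumption on the errors, and obtain the accompanying tail formula by one integration.

**Index Terms:** Privacy Audit, Stochastic Dominance, Differential Privacy

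## 1. Introduction

Differential privacy (DP) limits how well the presence of a data example can be guessed from an algorithm's output. A one-run audit [2] tests a privacy claim by hiding $n$ random bits in the input, running the algorithm once, and releasing its $r$ most confident guesses. The guesses come from the same output, so their errors may be dependent.

Xiang et al. [1, Theorem 1] handle this dependence by comparing the audit with $n$ independent channels. Their statement mentions only $f$-DP. Their Appendix C.3 shows that this is insufficient and adds an assumption: given the other errors, each guess is wrong with probability at least the optimal single-bit error. Their proof then applies this bound *conditionally on the guess being released*. The printed assumption does not include that conditioning.

**Contribution.** Our results are of two kinds.

*A short proof.* We prove the dominance theorem under the conditional bound that the original proof applies. The argument constructs no intermediate audit frameworks and cites no lemma. The polynomial it uses also gives dominance for bitwise mechanisms and the tail formula of [1, Theorem 2].

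*Limits of the statement.* We do not prove the literal printed statement, because it is false. A two-bit example refutes it with independent errors and the likelihood-ratio decoder. In larger examples, the audit rejects a true privacy claim with probability arbitrarily close to one.

| Hypothesis besides $f$-DP | Dominance | Where |
|---|---|---|
| Error bound conditional on release | Holds for all $f,n,r$ | Theorem 1 |
| Printed assumption, $r=n$ | Holds | Corollary 1 |
| None, when $f$ is pure DP | Holds | Corollary 1 |
| Bitwise mechanism, any decoder | Holds for all $f,n,r$ | Theorem 2 |
| Printed assumption, $r<n$ | Can fail for every symmetric $f$ other than pure DP | Theorem 4 |

## 2. Preliminaries

### 2.1. Differential Privacy (DP)

**Definition 1** ($f$-DP [6]). For distributions $P,Q$, the trade-off function is
$$T_{P,Q}(\alpha)=\inf\{1-\mathbb E_Q\phi:\ \mathbb E_P\phi\le\alpha\},$$
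where $\phi$ ranges over tests with values in $[0,1]$. An algorithm is $f$-DP if the trade-off function of its output distributions on any two adjacent inputs is at least $f$.

Trade-off functions are convex, continuous and non-increasing [6]. Throughout, $P,Q$ is a fixed pair with $T_{P,Q}=f$. We call $f$ *symmetric* if also $T_{Q,P}=f$. *Pure DP* refers to
$$f_{\varepsilon,0}(\alpha)=\max\{0,\,1-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\alpha)\},$$
including the vacuous case $f_{\infty,0}=0$.

### 2.2. Privacy Audit

The *$f$-DP channel* receives a fair bit and outputs a sample from $P$ if the bit is $0$, and from $Q$ otherwise. Let $\pi$ be the posterior probability that the bit is $1$. The likelihood-ratio decoder guesses the more probable value, so its conditional error probability is
$$Z=\min(\pi,1-\pi).$$
Its score is the absolute privacy loss $\ln((1-Z)/Z)$, which decreases in $Z$. No decoder has a smaller conditional error. Hence
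$$p:=\mathbb E Z=\min_\alpha\frac{\alpha+f(\alpha)}2,$$
which is the quantity called $e^{opt}$ in [1].

## 3. Related Work

Steinke et al. [2] proved the validity of one-run auditing. For pure DP they obtain a binomial comparison by exposing the bits in sequence, and the pure DP case of Corollary 1 is their result. Mahloujifar et al. [3] give a recursive bound that is valid for every $f$-DP algorithm. The channel viewpoint comes from [4].

The closest work is [1], which contains the only earlier proof of the dominance theorem that we know. We keep its plan of comparing first with unsorted independent guesses and then sorting. Our first comparison uses the standard sequential coupling with a product measure (see [7]). Theorem 2 uses Blackwell's idea of comparing experiments through convex functions of the posterior [8], together with a known duality for trade-off functions [6, 11]. We prove the instances we need.

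Our counterexamples share randomness between coordinates, as do the all-or-nothing and name-and-shame mechanisms studied by Keinan et al. [5]. The former is also the counterexample in [1], where the printed assumption excludes it. Ours satisfy that assumption. They use the familiar representation of a symmetric channel as a mixture of bit-flipping channels [12].

More recently, Agrawal et al. [9] replace binary guesses with a Gaussian model of the scores. Dorseuil et al. [10] study audits that become invalid when a threshold is tuned on the audit data. The failure shown here has a different cause, since $r$ is fixed in advance.

## 4. Motivation & Method Overview

The proof in [1] builds $n$ hybrid frameworks. Each attaches a new channel and overwrites one guess while retaining its old score. The proof splits on whether that guess is released, inducts over the hybrids, and then changes the filter. The tail formula takes three more lemmas, including the Markov property of order statistics.

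**Method overview.** We work with the probability $\Psi(z_1,\dots,z_r)$ that $r$ independent guesses with error rates $z_j$ make at most $u$ errors. Two properties replace the constructions above.

1. $\Psi$ is non-increasing in each variable, so choosing smaller error rates can only increase it.
2. $\Psi$ is affine in each variable, so independent random error rates can be exchanged for their means.

## 5. Methodology

### 5.1. Audit Framework

**Definition 2** (Audit framework [1]). In the audit $(n,\mathcal M,\mathbf H,\mathbf D,r)$, the vector $B$ is uniform on $\{0,1\}^n$. The map $\mathbf H$ turns it into a dataset, and flipping one bit gives an adjacent dataset. From $Y=\mathcal M(\mathbf H(B))$, the decoder $\mathbf D$ computes a guess $A_i$ and a score for each bit. A set $R$ of $r$ indices with the highest scores is released.

We regard any independent coins used for decoding or tie-breaking as part of $Y$. Write
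$$E_i=A_i\oplus B_i,\qquad T=\sum_{i\in R}E_i,\qquad \hat E_i=\begin{cases}E_i,&i\in R,\\ \bot,&i\notin R.\end{cases}$$

The *benchmark* $(n,\mathcal M',\mathbf H',\mathbf D',r)$ sends the bits through independent $f$-DP channels and uses the likelihood-ratio guesses and scores. Its conditional error probabilities $Z_1,\dots,Z_n$ are independent copies of $Z$. We sort them as $Z_{(1)}\le\dots\le Z_{(n)}$, and write $T'$ for the benchmark's number of released errors.

**Definition 3** (Transmission dominance [1]). The audit is dominated by the benchmark if
$$\Pr[T\le u]\le\Pr[T'\le u]\qquad\text{for all integers }u\ge0.\tag{1}$$

**Formulation highlight: the assumption.** All conditioning events below are understood to have positive probability. The assumption printed in [1, Appendix C.3] is
$$\Pr[E_k=1\mid E_{-k}=e]\ge p\qquad\text{for all }k,e.\tag{2}$$
It is invoked at the inequality marked **1** in that proof. There the current guess is taken to be released, and the conditioning is on the later errors, with unreleased ones written as $\bot$. The bound being applied, at that step and at its repetitions in the induction, is therefore the following.

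**Assumption 1** (Error bound conditional on release). For all $k$ and $e$,
$$\Pr[E_k=1\mid k\in R,\ \hat E_{>k}=e]\ge p.\tag{3}$$

One may instead read (2) as conditioning on $\hat E_{-k}$, or on both $E_{-k}$ and $R$. Either reading implies (3) by averaging, because $\hat E_{-k}$ determines whether $k\in R$. Theorem 1 therefore covers both readings.

### 5.2. Privacy Reduction

Fix $u$, let $V_1,\dots,V_r$ be independent and uniform on $(0,1)$, and define
$$\Psi(z_1,\dots,z_r)=\Pr\Big[\sum_{j=1}^r\mathbf 1\{V_j\le z_j\}\le u\Big],\qquad z\in[0,1]^r.$$
This function is symmetric and non-increasing in each variable. Conditioning on all the $V$'s except $V_j$ shows that it is affine in $z_j$.

**Theorem 1** (Dominance by independent channels. Proof in Appendix A.1). *For every $f$ and $1\le r\le n$, every audit satisfying Assumption 1 satisfies (1).*

**Proof sketch.** The proof is the chain
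$$\Pr[T\le u]\ \overset{(a)}{\le}\ \Psi(p,\dots,p)\ \overset{(b)}{=}\ \mathbb E\,\Psi(Z_1,\dots,Z_r)\ \overset{(c)}{\le}\ \mathbb E\,\Psi(Z_{(1)},\dots,Z_{(r)})\ \overset{(d)}{=}\ \Pr[T'\le u].\tag{4}$$
Step (a) exposes the released errors in order, (b) averages, (c) sorts, and (d) describes the benchmark. The privacy of $\mathcal M$ is not needed beyond (3).

**Corollary 1** (Proof in Appendix A.2). *Dominance holds if $r=n$ and (2) holds. If $f$ is pure DP, it holds for every audit of an $f$-DP algorithm.*

**Discussion on the assumption.** Assumption 1 is restrictive, since it implies $\mathbb ET\ge rp$. The benchmark itself has $\mathbb ET'<rp$ whenever $r<n$ and $Z$ is not constant. Audits that gain from filtering in this way need a different hypothesis.

**Theorem 2** (Bitwise mechanisms. Proof in Appendix A.4). *Suppose $Y$ is a randomized post-processing of $(Y_1,\dots,Y_n)$. Given $B$, let the $Y_i$ be independent, with law $P_i$ if $B_i=0$ and $Q_i$ if $B_i=1$, where $T_{P_i,Q_i}\ge f$. Then (1) holds for every decoder and every $r$.*

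This class contains the benchmark, so the bound is attained. It also contains the Gaussian, Laplace, randomized response and sub-sampled Gaussian mechanisms audited in [1]. The counterexamples of Section 6 do not affect those mechanisms.

### 5.3. Compute Tail Bound

Let $\gamma:(0,1)\to[0,\frac12]$ be a non-increasing function such that $\gamma(U)$ has the law of $Z$ when $U$ is uniform. Put
$$\bar\gamma(w)=\frac1{1-w}\int_w^1\gamma(x)\,dx.$$

**Theorem 3** (Tail formula of [1]. Proof in Appendix A.5). *For $r<n$,*
$$\Pr[T'\le u]=\frac{n!}{r!\,(n-r-1)!}\int_0^1w^{n-r-1}(1-w)^r\,\Pr[\mathbf{Binomial}(r,\bar\gamma(w))\le u]\,dw.$$
*For $r=n$, we have $T'\sim\mathbf{Binomial}(n,p)$.*

Whenever (1) holds, this distribution function evaluated at the observed $T$ is a valid p-value.

## 6. Evaluation

We now test the literal assumption (2). In both constructions, $\mathbf H$ is the identity and the coordinates have correlated noise levels.

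**Lemma 1** (Proof in Appendix A.6). *Let $f$ be symmetric. Let $U=(U_1,\dots,U_n)$ have uniform marginals and any joint law. Given $U$, draw independent bits $N_i\sim\mathbf{Bernoulli}(\gamma(U_i))$. Then $\mathcal M(b)=(U,b\oplus N)$ is $f$-DP. For $n=1$, its trade-off function is exactly $f$.*

### 6.1. Comparison: Special Case

Even independent errors do not suffice for dominance. Let $\gamma$ equal $\frac12,\frac14,0$ on $(0,\frac14),(\frac14,\frac34),(\frac34,1)$, respectively. Let $f$ be the trade-off function of the one-bit channel $b\mapsto(U,b\oplus N)$ built from this $\gamma$. It is symmetric, with $Z=\gamma(U)$ and $p=\frac14$.

Apply Lemma 1 with $n=2$ and $U_2=U_1+\frac12 \bmod 1$. Guess the received bits and release the one with smaller $\gamma(U_i)$, so $r=1$. This is the likelihood-ratio decoder. The pair $(\gamma(U_1),\gamma(U_2))$ is uniform on
$$(\tfrac12,\tfrac14),\quad(\tfrac14,0),\quad(\tfrac14,\tfrac12),\quad(0,\tfrac14).$$
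Thus $\Pr[E_i=1]=\frac14$ and $\Pr[E_1=E_2=1]=\frac1{16}$. The errors are independent, and (2) holds with equality.

The released guess is wrong with probability $\frac14(\frac14+0+\frac14+0)=\frac18$. For the benchmark, this probability is
$$\mathbb E\min(Z_1,Z_2)=\tfrac14\big((\tfrac34)^2+(\tfrac14)^2\big)=\tfrac5{32}.$$
Hence $\Pr[T\le0]=\frac{28}{32}>\frac{27}{32}=\Pr[T'\le0]$, contradicting (1). The step that fails is the conditioning on release, since $\Pr[E_1=1\mid 1\in R]=\frac18<p$.

### 6.2. Comparison: General Case

The failure is not specific to this $f$ or to $u=0$.

**Theorem 4** (Failure under the printed assumption. Proof in Appendix A.7). *Let $f$ be symmetric and not pure DP, and let $\eta\in(0,1)$. There are $n$, $r$, $u\ge1$ and an audit of an $f$-DP algorithm satisfying (2) such that*
$$\Pr[T\le u]\ge1-\eta\qquad\text{and}\qquad\Pr[T'\le u]\le\eta.$$

For this audit, the level-$\eta$ test based on Theorem 3 rejects a true privacy claim with probability at least $1-\eta$. The theorem applies to Gaussian and Laplace DP with positive parameter, and to $(\varepsilon,\delta)$-DP with $0<\delta<1$. With Corollary 1, it shows that for symmetric $f$ the literal statement holds for all $n,r$ exactly when $f$ is pure DP.

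## 7. Conclusion

Transmission dominance follows from one coupling and two elementary properties of $\Psi$, provided the error bound holds conditionally on release. The bound printed in [1] does not suffice once guesses are filtered. Dominance also holds for bitwise mechanisms and for pure DP. Auditing an arbitrary $f$-DP algorithm requires a bound that allows general dependence, such as that of [3].

## Appendix A. Proofs

Section A.1 is the complete proof of the main theorem and uses none of the later sections.

### A.1. Proof of Theorem 1

We justify the four steps of (4).

(a) List the released errors as $F_1,\dots,F_r$ in decreasing order of index. The event "$F_{<j}=x$ and the $j$-th listed index is $k$" is a disjoint union of conditioning events in (3). Averaging over these events and over $k$ gives
$$q_j(x):=\Pr[F_j=1\mid F_{<j}=x]\ge p.$$
We may generate $F$ with its correct law by setting $F_j=\mathbf 1\{V_j\le q_j(F_{<j})\}$ in turn. Then $F_j\ge\mathbf 1\{V_j\le p\}$ for every $j$, which gives (a).

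(b) The $Z_j$ are independent with mean $p$, and $\Psi$ is affine in each variable.

(c) The $j$-th smallest of $Z_1,\dots,Z_n$ is at most the $j$-th smallest of $Z_1,\dots,Z_r$, and $\Psi$ is symmetric and non-increasing.

(d) Given the benchmark's outputs, its errors are independent with probabilities $Z_i$, and it releases $r$ indices with the smallest $Z_i$. ∎

### A.2. Proof of Corollary 1

In both cases we verify (3). If $r=n$, then $\hat E=E$, and (3) follows by averaging (2) over $E_{<k}$.

If $f=f_{\varepsilon,0}$, then $p=1/(1+e^\varepsilon)$. The case $\varepsilon=\infty$ is trivial, so let $\varepsilon$ be finite. The event $C=\{k\in R,\ \hat E_{>k}=e\}$ is determined by $(Y,B_{-k})$. Fix $B_{-k}$ and a bit $a$. By pure DP, the set of outputs for which $C$ holds and $A_k=a$ is at most $e^\varepsilon$ times as likely under $B_k=a$ as under $B_k=1-a$. Summing over $a$ and averaging over $B_{-k}$ gives
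$$\Pr[C,\,E_k=0]\le e^\varepsilon\Pr[C,\,E_k=1],$$
which is (3). ∎

### A.3. Posteriors and Trade-off Functions

**Lemma 2.** *Send a fair bit $B$ through a channel with trade-off function $h$. Let $\pi$ be the posterior probability of $B=1$, and put $X=\min(\pi,1-\pi)$.*

1. *If $h\ge f$, then $\mathbb E(t-X)_+\le\mathbb E(t-Z)_+$ for $0\le t\le\frac12$.*
2. *The function $h$ and the law of $\pi$ determine each other.*

*Proof.* Let $t\in[0,1]$, and let $\phi$ be a test with Type I and Type II errors $\alpha,\beta$. Since $\pi$ is the conditional mean of $B$,
$$2\mathbb E[(1-\phi)(t-\pi)]=t(1-\alpha)-(1-t)\beta,\qquad 2\mathbb E[\phi\,(t-1+\pi)]=t(1-\beta)-(1-t)\alpha.$$
Maximizing over $\phi$ gives
$$2\mathbb E(t-\pi)_+=\max_\alpha\,[t(1-\alpha)-(1-t)h(\alpha)],\tag{5}$$
$$2\mathbb E(t-1+\pi)_+=\max_\alpha\,[t(1-h(\alpha))-(1-t)\alpha].\tag{6}$$
Both right sides are non-increasing in $h$. For $t\le\frac12$, the left sides sum to $2\mathbb E(t-X)_+$. This proves part 1.

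As a function of $t$, the left side of (5) is twice the integrated distribution function of $\pi$, so knowing it is equivalent to knowing the law of $\pi$. With $\lambda=t/(1-t)$, knowing the right side is equivalent to knowing $\min_\alpha[h(\alpha)+\lambda\alpha]$ for all $\lambda\ge0$. These minima specify the supporting lines of non-positive slope, which determine the convex, continuous, non-increasing function $h$. This proves part 2. ∎

### A.4. Proof of Theorem 2

For $z\in[0,\frac12]^n$, put $G(z)=\max_{|S|=r}\Psi(z_S)$. The maximum is attained at the $r$ smallest coordinates, so step (d) gives $\Pr[T'\le u]=\mathbb EG(Z_1,\dots,Z_n)$.

Let $X_i=\min_a\Pr[B_i=a\mid Y_i]$. These variables are independent. Condition on $(Y_1,\dots,Y_n)$ and on all post-processing and decoding coins. The guesses and $R$ are then fixed, and the errors are independent with probabilities at least $X_i$. Hence
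$$\Pr[T\le u]\le\mathbb EG(X_1,\dots,X_n).$$

In any one variable $x$, the function $G$ is a maximum of finitely many non-increasing affine functions. It is therefore a constant plus a non-negative combination of functions $(t-x)_+$ with $t\in[0,\frac12]$. Take the $Z_i$ independent of the $X_i$. By Lemma 2(1), replacing $X_i$ with $Z_i$ does not decrease the expectation of $G$. Doing so for each $i$ proves (1). ∎

### A.5. Proof of Theorem 3

For $r=n$, step (c) is an equality, so (b) and (d) give the claim.

For $r<n$, write $Z_i=\gamma(U_i)$ with independent uniform $U_i$. The $r$ largest $U_i$ give the $r$ smallest $Z_i$. There are $n\binom{n-1}{r}$ ways to choose the index of the next largest value $w$ and the $r$ indices above it. The remaining $n-r-1$ values lie below $w$. By (d),
$$\Pr[T'\le u]=n\binom{n-1}r\int_0^1w^{n-r-1}\int_{(w,1)^r}\Psi(\gamma(x_1),\dots,\gamma(x_r))\,dx\,dw.$$
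Since $\Psi$ is affine in each variable, the inner integral equals $(1-w)^r\,\Psi(\bar\gamma(w),\dots,\bar\gamma(w))$. ∎

### A.6. Proof of Lemma 1

Swapping $P$ and $Q$ replaces the posterior $\pi$ by $1-\pi$. Since $f$ is symmetric, Lemma 2(2) shows that these have the same law. Thus $\pi$ is distributed as $Z$ or $1-Z$ according to an independent fair coin.

For $n=1$, the received bit $B\oplus N$ is fair and independent of $U$. The posterior is $\gamma(U)$ if that bit is $0$, and $1-\gamma(U)$ otherwise. It has the same law as $\pi$, so the trade-off function is $f$ by Lemma 2(2).

For general $n$, take two inputs differing only at $k$. The full output can be generated from $(U_k,b_k\oplus N_k)$ by sampling $U_{-k}$ given $U_k$, then sampling $N_{-k}$, and using the common bits $b_{-k}$. Every test on the full output thus gives a test on the one-bit channel with the same errors. Hence $\mathcal M$ is $f$-DP. ∎

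### A.7. Proof of Theorem 4

If $\gamma$ were almost everywhere constant, Lemma 1 would make $f$ the trade-off function of randomized response, which is pure DP. We can therefore choose $w\in(0,1)$ such that $\gamma$ is not almost everywhere constant on $(w,1)$. Fix $0<c<\min(w,\eta)$, and set
$$w'=1-\frac{(1-w)(1-c)}{1-c/2}\in(w,1),\qquad r=\lfloor(1-w)n\rfloor.$$
Since $\gamma$ is non-increasing and not almost everywhere constant on $(w,1)$, we have $\bar\gamma(w')<\bar\gamma(w)$.

**Construction.** Toss one coin with heads probability $1-c$. Draw the $U_i$ independently and uniformly from $(c,1)$ on heads, and from $(0,c)$ on tails. Each $U_i$ is uniform on $(0,1)$, so the mechanism of Lemma 1 is $f$-DP.

The decoder draws independent bits $J_i\sim\mathbf{Bernoulli}(c/2)$. If $J_i=0$, it guesses the received bit with score $U_i$. If $J_i=1$, it guesses the opposite bit with score $0$.

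**The printed assumption holds.** Given the coin, the errors $E_i=N_i\oplus J_i$ are independent with mean $(1-c)m+c/2$, where $m$ is the average of $\gamma$ over the chosen interval. For either outcome, $m\ge\bar\gamma(c)$. Using $\gamma\le\frac12$,
$$(1-c)m+\frac c2\ \ge\ \int_c^1\gamma+\int_0^c\gamma\ =\ p.$$
So $E_k=1$ has probability at least $p$ given the coin and $E_{-k}$. Averaging over the coin given $E_{-k}$ yields (2).

**Dominance fails.** Suppose score and error pairs $(S_i,E_i)$ are i.i.d. and $\Pr[S_1>x]=1-w$. The released set and $\{i:S_i>x\}$ are nested, and their sizes differ by $o(n)$ in probability. The law of large numbers then gives
$$T/r\to\Pr[E_1=1\mid S_1>x]\quad\text{in probability}.$$

By (d), $T'$ has the law of the released error count for i.i.d. pairs $(U_i,N_i)$ with uniform $U_i$. Taking $x=w$ gives $T'/r\to\bar\gamma(w)$.

For our audit, condition on heads and take $x=w'$. Since $w'>c$,
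$$\Pr[S_1>w']=(1-c/2)\,\frac{1-w'}{1-c}=1-w.$$
Given $S_1>w'$, we have $J_1=0$ and $U_1$ uniform on $(w',1)$. Thus $T/r\to\bar\gamma(w')$ on heads.

Finally, put $u=\lfloor r(\bar\gamma(w)+\bar\gamma(w'))/2\rfloor$. As $n\to\infty$, we have $u\to\infty$ and $\Pr[T'\le u]\to0$, while $\liminf\Pr[T\le u]\ge1-c>1-\eta$. Every sufficiently large $n$ gives the required audit. ∎
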